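# Learning Graph Neural Networks with Inexact Attention: Sharp Rates from the Rank of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zou and Zhong (2021) study the recovery of a one-hidden-layer graph neural network (GNN) from $n$ graph-level labels. They state an error bound of order $\sqrt{\log n/n}$ when the attention weights used for pooling are given. We determine how much of this guarantee survives when the attention is known only up to an error $\tau$. For a teacher with one filter in dimension $d$, the minimax error is of order

$$\sqrt{d/n}+(\tau^q d/n)^{1/(q+2)}.$$

For Sigmoid, Tanh and Softplus, $q=(r-1)/(\beta+1)$, where $r$ is the rank of the adjacency matrix with self-loops and the attention has $\beta$ bounded derivatives. Thus any fixed attention error rules out the parametric rate on every non-complete graph, at every finite order of smoothness. With arbitrary unknown attention, the teacher is still recoverable, at the exact rate $(d/n)^{1/(r+1)}$ for every non-constant increasing Lipschitz activation. ReLU attains $n^{-1/3}$ on all graphs once each node has a guaranteed share of attention. A linearly convergent algorithm matches all these lower bounds.

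## 1 Introduction

GNNs are a standard tool for predicting properties of molecules and other graph-structured objects. A graph-level GNN computes a hidden feature at every node and then pools these features, often with attention weights that depend on the input.

Recovery guarantees for such networks treat the pooling as known. Li, Zou and Zhong (2021) analyze approximate gradient descent for a teacher GNN with attention pooling and an increasing Lipschitz activation. They assume that the attention is either fixed or learned separately from the other parameters. These two options are not equivalent, since separately learned attention is never exact. It is then unclear whether the teacher is even identifiable: a change in its filter might be offset by a change in its attention.

In this paper, we find how far the guarantee extends in this direction. Attention can hide a change in the filter on most inputs, but not on the rare inputs where all nodes nearly agree. The probability of agreement is governed by the rank of the graph, and so is the rate.

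### 1.1 Main Contributions

The first contribution is a lower bound for all estimators. On a non-complete graph, the rate $\sqrt{d/n}$ is possible only if the attention is already known to accuracy $O(\sqrt{d/n})$. For the smooth activations above, the hard teachers use smooth attention.

The second is a matching upper bound, with no logarithmic loss in $n$, $d$ or $\tau$. The algorithm needs no warm start and runs in linear time when $\tau$ is below a constant. For larger $\tau$, a polynomial-time version keeps the optimal exponent of $n$ and loses a polynomial factor in $d$.

The third is a separation between activations. For unrestricted attention errors of fixed size $0<\tau<1$ on a non-complete graph, no increasing Lipschitz activation allows a rate better than $n^{-1/3}$. ReLU attains this rate, while Leaky ReLU with any fixed positive slope has rate $n^{-1/(r+1)}$.

**Theorem 1 (Main Theorem, Informal).** *With unknown attention, the minimax error of learning a one-filter GNN on a graph of rank $r$ is of order $(d/n)^{1/(r+1)}$.*

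### 1.2 Related Work

The approximate gradient of Li, Zou and Zhong (2021) builds on that of Cao and Gu (2019) for convolutional networks. Other guarantees for teacher GNNs include Zhang et al. (2020) and Awasthi, Das and Gollapudi (2021), and Kiani et al. (2024) prove computational lower bounds. In these works the aggregation rule is known. Knyazev, Taylor and Amer (2019) observe empirically that attention helps only when it is close to optimal.

Our model is related to multiple instance regression (Ray and Page 2001). Recent analyses let a uniformly random instance supply the label (Agarwal et al. 2024) or use a parametric query-value rule (Levien 2026). Cherapanamjeri et al. (2023) study regression under a known self-selection rule. Here the rule is a nonparametric function of all the features, and the graph correlates the instances.

The closest earlier mechanism comes from econometrics. Unknown attention turns the model into a pair of conditional moment inequalities. Armstrong (2011) obtains the rate $(\log n/n)^{a/(p+2a)}$ when such an inequality binds at a point of a $p$-dimensional covariate space and its slack grows with power $a$. Our exponent $1/(r+1)$ reflects the same balance, with $a=1$ and $p=r-1$. In our problem the binding set depends on the unknown filter and lies in a space of growing dimension. The rate also depends on $\tau$, on smoothness and on the activation. To our knowledge, minimax rates for this model were not known.

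We borrow several ideas:

- Placing a nuisance function near a pilot estimate follows Balakrishnan, Kennedy and Wasserman (2023).
- Kernel weighting of samples whose estimated indices agree appears in Kyriazidou (1997).
- Shrinking the sampling region around the iterate resembles Awasthi, Balcan and Long (2017).
- Our direction finder combines median-of-means tournaments (Lugosi and Mendelson 2020) with the Hermite dimension reduction of Diakonikolas et al. (2021).

No theorem of the source paper is used in our proofs.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{spr}z=\max_i z_i-\min_i z_i$. The symbols $\wedge,\vee$ denote minimum and maximum, and $\theta/0=\infty$. Positive constants $c,C$ may change between occurrences. They may depend on the fixed quantities $G,a^0,\sigma,\nu,\beta,L,\tau_0$ introduced below, but never on $n,d,\tau$, the accuracy $\varepsilon$, or the teacher.

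## 2 The Graph Neural Network

### 2.1 Graph-level GNN with Inexact Attention

Let $G$ be a graph on $m$ nodes. Let $A$ be its adjacency matrix with ones on the diagonal, $D$ the corresponding degree matrix, and

$$P=D^{-1}A,\qquad r=\operatorname{rank}A.$$

Then $P\mathbf 1=\mathbf 1$, and $r=1$ exactly when $G$ is complete.

We observe $n$ independent copies of $(H,y)$. The feature matrix $H\in\mathbb R^{m\times d}$ has independent standard Gaussian entries, and

$$y\mid H\sim\mathcal N\big(v_*\,a(H)^\top\sigma(PHw_*),\ \nu^2\big),\qquad a(H)=(1-\tau)a^0+\tau\, b(H).$$

The unit vector $w_*\in\mathbb R^d$, the scalar $v_*\in[1/2,2]$ and the map $b$ into the probability simplex are unknown. The noise level $\nu>0$ and the error level $\tau\in[0,1]$ are known. So is the nominal attention $a^0$, a probability vector with smallest entry $\alpha>0$.

At $\tau=0$ this is the graph-level model of Li, Zou and Zhong with one filter, the width used in their experiments. At $\tau=1$ the attention is entirely unknown. In general $\|a-a^0\|_\infty\le\tau$, and every probability vector within $\alpha\tau$ of $a^0$ in this norm has the stated form.

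Let $\mathcal B_0$ contain all measurable $b$. For an integer $\beta\ge1$, let $\mathcal B_\beta$ contain the $C^\beta$ maps whose derivatives of orders $1,\dots,\beta$ have operator norm at most a fixed $L>0$, with the Frobenius norm on $H$.

The **sample complexity** $n^*(\varepsilon)$ is the least $n$ for which some estimator satisfies $\|\hat w-w_*\|\le\varepsilon$ with probability at least $0.9$, for all $w_*$, $v_*$ and $b\in\mathcal B_\beta$.

### 2.2 Assumptions

The first assumption is that of the source paper and is always in force.

**Assumption 1.** $\sigma$ is non-constant, non-decreasing and 1-Lipschitz.

**Assumption 2.** $\sigma'(x)\ge ce^{-C|x|}$ almost everywhere. If $\beta\ge1$, then $\sigma$ also has bounded continuous derivatives of orders $1,\dots,\beta+1$.

Sigmoid, Tanh and Softplus satisfy Assumption 2 for every $\beta$, and Leaky ReLU satisfies it for $\beta=0$. We consider three settings, each with an exponent $q$.

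| Setting | Activation | Attention | Exponent $q$ |
|---|---|---|---|
| I | Assumption 2 | any $\beta\ge0$, any $\tau$ | $(r-1)/(\beta+1)$ |
| II | any | $\beta=0$, $\tau=1$ | $r-1$ |
| III | ReLU | $\beta=0$, $\tau\le\tau_0<1$ | $(r-1)\wedge1$ |

## 3 Algorithm and Main Results

### 3.1 Algorithm Design

Suppose the current unit vector $\hat w$ has error at most $\theta$. We keep only samples on which attention has little effect. With a small constant $h_0\le1$, set

$$h=h_0\,(1\wedge\theta/\tau)^{1/(\beta+1)}.$$

**Agreement rule.** Let the columns of $Q\in\mathbb R^{m\times(r-1)}$ be an orthonormal basis of $\{p:Pp\in\mathbb R\mathbf 1\}^\perp$. Then $Q^\top\mathbf 1=0$ and $\operatorname{spr}(Pp)\le C\|Q^\top p\|$. Put $\xi=Q^\top H\hat w$, and keep the sample if $\|\xi\|_\infty\le h$. Give it a weight $\omega(\xi)$ such that

$$|\omega|\le C,\qquad \mathbb E[\omega(\xi)p(\xi)\mid\text{kept}]=p(0)\quad\text{for all polynomials $p$ of degree at most $\beta$}.\tag{1}$$

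To construct $\omega$, take the polynomial $\mathsf k$ of degree at most $\beta$ with $\int_{[-1,1]^{r-1}}\mathsf k\,p=p(0)$ for all such $p$. Divide $h^{1-r}\mathsf k(\xi/h)$ by the conditional density of $\xi$, which is at least $ch^{1-r}$. If $r=1$, keep every sample and set $\omega=1$.

**Kink rule.** In Setting III with $r\ge2$, we instead keep the sample if $0\le\max_i(PH\hat w)_i\le h$, and set $\omega=1$.

Each kept sample gives a pair

$$S=(I-\hat w\hat w^\top)H^\top\mathbf 1/\sqrt m,\qquad Y=\omega y.$$

A routine DIR turns these pairs into a unit vector orthogonal to $\hat w$. For $\tau$ below a constant $\tau_1$, it returns the normalized empirical mean of $YS$. Like the approximate gradient of the source paper, this correlates labels with pooled features and never evaluates $\sigma'$. For larger $\tau$, DIR is the procedure of Lemma 2.

> **Algorithm 1: Approximate Gradient Descent on Selected Graphs**
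>
> 1. Compute $w_0$ by applying DIR, with accuracy $\theta_0$, to unselected pairs $(H^\top\mathbf 1/\sqrt m,\ y)$.
> 2. Let $\theta_t=0.8^t\theta_0$, and let $T$ be the first index with $\theta_T\le\varepsilon$.
> 3. For $t=0,\dots,T-1$:
>    - Draw fresh samples until $N_t=\lceil Cd/(\theta_t\varepsilon)\rceil$ are kept by the rule at $(w_t,\theta_t)$.
>    - Let $u_t$ be the output of DIR, with accuracy $0.4$, on these samples.
>    - Set $w_{t+1}=(w_t+\theta_tu_t/4)/\|w_t+\theta_tu_t/4\|$.
> 4. Return $w_T$.

Step 1 uses $Cd$ samples. In the polynomial-time version for large $\tau$, each batch size has $d^k$ in place of $d$, for a constant $k$.

### 3.2 Useful Lemmas

The first lemma is the construction behind the lower bound. Teachers whose filters are tilted in different directions can all imitate one function.

**Lemma 1.** *Fix a unit vector $w^0$ and $0<\theta\le1$. In each setting there is a function $g_0(H)$ with the following property. For every unit $u\perp w^0$, some $b\in\mathcal B_\beta$ gives the teacher $w_*=\sqrt{1-\theta^2}\,w^0+\theta u$, $v_*=1$ a regression function $g$ with*

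$$\mathbb E(g-g_0)^2\le C\theta^2(1\wedge\theta/\tau)^q.$$

*For $\beta=0$, this also holds with $q=(r-1)\wedge1$ for every $\sigma$ and $\tau$.*

For the upper bound, let $S$ be standard Gaussian in a known space of dimension at most $d$, and define

$$\Gamma(\mu)=2e^{-\|\mu\|^2/2}\,\mathbb E\big[Y\sinh\langle\mu,S\rangle\big].$$

For a unit vector $u$, $K\ge1$ and $0<\theta\le1$, we say that $(S,Y)$ is **$(K,\theta)$-aligned with $u$** if

$$\mathbb EY^4\le K^4,\qquad \operatorname{Var}\mathbb E[Y\mid S]\le K^2\theta^2,\qquad \Gamma(\mu)\ge\theta/K\ \text{ whenever }\langle\mu,u\rangle\ge K.$$

**Lemma 2.** *Let $(S,Y)$ be $(K,\theta)$-aligned with $u$, and let $\eta,\delta\in(0,1)$. From $Cd/(\theta^2\delta)$ samples one can find a unit vector within $\eta$ of $u$, with probability at least $1-\delta$. With $Cd^k/(\theta^2\delta)$ samples this takes polynomial time. Here $C$ and $k$ depend only on $K$ and $\eta$.*

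**Lemma 3.** *Let $S=H^\top\mathbf 1/\sqrt m$. Then $(S,y)$ is $(K,1)$-aligned with $w_*$ for a constant $K$. Moreover, $\|\mathbb E[yS]-\lambda w_*\|\le C\tau$ for some $\lambda\ge c$.*

**Lemma 4.** *Consider the agreement rule, either in Setting I or with $\beta=0$ and arbitrary $\sigma,\tau$, or the kink rule in Setting III. There are positive constants $h_0,\tau_1,K$ and $\theta_0\le1/2$ such that the following hold for $\theta\le\theta_0$.*

1. *A sample is kept with probability at least $ch^{r-1}$ by the agreement rule, and at least $ch$ by the kink rule.*
2. *Suppose $\theta/2\le\|\hat w-w_*\|\le\theta$, and let $u$ be the normalized projection of $w_*$ onto $\hat w^\perp$. Then a kept pair $(S,Y)$ is $(K,\theta)$-aligned with $u$.*
3. *If in addition $\tau\le\tau_1$, then $\|\mathbb E[YS\mid\text{kept}]-\lambda u\|\le\lambda/10$ for some $\lambda\ge c\theta$.*

We can now state the main result.

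**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1/10$. In each of Settings I–III,*

$$c\,\frac d{\varepsilon^2}\Big(1\vee\frac\tau\varepsilon\Big)^q\ \le\ n^*(\varepsilon)\ \le\ C\,\frac d{\varepsilon^2}\Big(1\vee\frac\tau\varepsilon\Big)^q.$$

*Furthermore:*

1. *Algorithm 1 attains the upper bound, in time $O(nd)$ if $\tau\le\tau_1$. For all $\tau$, its polynomial-time version attains the bound with $d^k$ in place of $d$.*
2. *In Settings I and II, the same order of samples also gives $|\hat v-v_*|\le\varepsilon$.*
3. *For $\beta=0$, every $\sigma$ and every $\tau$, the lower bound holds with $q=(r-1)\wedge1$ and the upper bound holds with $q=r-1$.*

**Remark 1.** For $n\ge Cd$, solving for $\varepsilon$ gives the rate in the abstract. At $\tau=0$, the dependence $\sqrt{\log n/n}$ in the source paper can be improved only by removing the logarithm. When $r\ge2$, the rate $\sqrt{d/n}$ persists if and only if $\tau=O(\sqrt{d/n})$. The lower bounds also apply to wider teachers, whose other filters may be zero.

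**Remark 2.** The hard attention in Setting I has the form $b_i=a_i^0\big(1+\lambda(\sigma(z_i)-f)\big)$, where $\sigma(z_i)$ is the hidden feature of node $i$. The scalars $f$ and $\lambda$ are smooth functions of four sums over nodes. It is therefore linear attention with a pooled graph-level query.

**Remark 3.** Suppose the data contain $n_G$ samples of each graph $G$ in a fixed finite family, each graph having its own attention map. Up to constants, accuracy $\varepsilon$ is attainable exactly when $\varepsilon^2\sum_G n_G(1\wedge\varepsilon/\tau)^{q_G}\gtrsim d$. Indeed, the divergences in the lower bound add, and the upper bound may use only the graph with the largest term.

## 4 Training Dynamics

Inexact attention raises the cost of each iteration, but linear convergence is retained along the whole trajectory.

**Theorem 3.** *In the cases covered by Lemma 4, with probability at least $0.95$, the iterates of Algorithm 1 satisfy $\|w_t-w_*\|\le0.8^t\theta_0$ for all $0\le t\le T$.*

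## 5 Examples

The table lists the minimax rates from Theorem 2 for fixed $d$ and fixed $0<\tau<1$.

| Graph | $r$ | Sigmoid or Leaky ReLU, $\beta=0$ | Sigmoid, $\beta=1$ | ReLU, $\beta=0$ |
|---|---|---|---|---|
| Complete graph | 1 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Path on 3 nodes | 3 | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| 6-cycle | 4 | $n^{-1/5}$ | $n^{-2/7}$ | $n^{-1/3}$ |
| 5-cycle | 5 | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ |

The two cycles have the same degrees, yet the larger one is easier for Sigmoid and Leaky ReLU. At $\tau=1$, ReLU loses its advantage and has the same rates as Leaky ReLU.

## 6 Conclusion

We determined the sample complexity of recovering a one-filter GNN whose attention is inexact or unknown. Knowledge of the attention is unnecessary for consistency and for linear convergence. It is necessary for the parametric rate, and without it the exponent is set by the rank of the graph.

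Our constants, including $k$, may grow quickly with the graph, and we have not optimized them. We do not know whether linear dependence on $d$ is attainable in polynomial time for large $\tau$. Upper bounds for several filters remain open. So does the narrower class of softmax attention whose scores each see only one node, which our lower bound does not cover.

## Broader Impact

This work is theoretical. It shows that teachers with almost identical predictions can have noticeably different filters, which matters when the filters of an attention model are interpreted.

## A Proofs of the Main Results

### A.1 Useful Results

Define $f(z)=\sum_i a_i^0\sigma(z_i)$ and $e(z)=\sigma(z)-f(z)\mathbf 1$. With $z=PHw_*$, the regression function is $v_*g(H)$, where

$$g=f(z)+\tau\pi,\qquad \pi=(b(H)-a^0)^\top e(z),\qquad |\pi|\le\operatorname{spr}\sigma(z).\tag{2}$$

By placing $b$ on a minimizing node and a maximizing node of $z$, any measurable $g$ with values in

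$$I(z)=(1-\tau)f(z)+\tau\big[\sigma(\min z),\ \sigma(\max z)\big]$$

is realized by some $b\in\mathcal B_0$. This interval contains all points within $\tau\alpha\operatorname{spr}\sigma(z)$ of $f(z)$.

The centered matrix $H_c=H-\mathbf 1\mathbf 1^\top H/m$ is independent of $H^\top\mathbf 1$. Hence

$$z=X\mathbf 1+PH_cw_*,\qquad X\sim\mathcal N(0,1/m)\ \text{independent of }H_c.\tag{3}$$

Let $\bar\sigma(x)=\mathbb E\sigma(x+X)$. Its derivative is the convolution of $\sigma'$ with a Gaussian density. Assumption 1 therefore gives $0<\bar\sigma'\le1$ everywhere and $|\bar\sigma''|\le C$.

Finally, multiplying the density of $H$ by $\exp(\langle\mu,H^\top\mathbf 1\rangle/\sqrt m-\|\mu\|^2/2)$ translates $H$ by $M=\mathbf 1\mu^\top/\sqrt m$. We have

$$P(H\pm M)w_*=z\pm x\mathbf 1,\qquad x=\langle\mu,w_*\rangle/\sqrt m.\tag{4}$$

### A.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 1

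The unit vector $w'=\theta w^0-\sqrt{1-\theta^2}\,u$ is orthogonal to $w_*$. Put $z'=PHw'$ and

$$z^0=PHw^0=\sqrt{1-\theta^2}\,z+\theta z'.$$

The vectors $z,z'$ are independent non-degenerate Gaussians on the column space $U$ of $P$. This space has dimension $r$ and contains $\mathbf 1$.

Let $N=(1+\|z\|^2+\|z'\|^2)^{1/2}$. On the shell $l-1<N\le l$, we have $\|z^0-z\|\le\delta_l:=2\theta l$, and the joint density is at most $Ce^{-cl^2}$. If $(g-g_0)^2\le\Lambda_l(z)$ on this shell for each integer $l\ge1$, then

$$\mathbb E(g-g_0)^2\le C\sum_l l^re^{-cl^2}\int_{z\in U,\ \|z\|\le l}\Lambda_l(z)\,dz.\tag{5}$$

Since $\operatorname{spr}$ is a norm on $U/\mathbb R\mathbf 1$,

$$\operatorname{vol}\{z\in U:\|z\|\le l,\ \operatorname{spr}z\le s\}\le Cl\,s^{r-1}.\tag{6}$$

*Setting II.* Write $\operatorname{mid}z=(\max z+\min z)/2$. Take $g_0=\sigma(\operatorname{mid}z^0)$, and let $g$ be the point of $I(z)$ nearest to $g_0$. On shell $l$, we have $|\operatorname{mid}z^0-\operatorname{mid}z|\le\delta_l$. Thus $|g-g_0|\le\delta_l$, and $g=g_0$ unless $\operatorname{spr}z\le2\delta_l$. Now (5) and (6) give the bound $C\theta^{r+1}$.

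In the remaining cases take $g_0=f(z^0)$. The choice $b=a^0$ gives the bound $C\theta^2$. This suffices when $r=1$ or when $\theta/\tau$ exceeds a fixed positive constant.

*Setting I.* In this part let $h=(C_1\theta/\tau)^{1/(\beta+1)}$, with a large constant $C_1$. By the preceding paragraph we may assume $h\le1$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty)$. For $p\in\mathbb R^m$, put

$$V(p)=\sum_i a_i^0p_i^2,\qquad \Phi_i(p)=\chi(V(p))\,\frac{a_i^0p_i}{V(p)}.$$

The map $\Phi$ vanishes near zero and is homogeneous of degree $-1$ outside a compact set. So $\Phi$ and each of its derivatives are bounded. With $\Delta=f(z^0)-f(z)$, define

$$b=a^0+\frac{\Delta}{\tau hN}\,\Phi\Big(\frac{e(z)}{hN}\Big).$$

The entries of $b$ sum to one, because $\sum_i a_i^0e_i(z)=0$.

For $0\le j\le\beta$, the derivatives in $(z,z')$ satisfy

$$\|\nabla^j\Delta\|\le C\theta N,\qquad\|\nabla^je\|\le CN,\qquad\|\nabla^j(1/N)\|\le C/N.$$

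The first bound holds because $\Delta$ compares $f$ composed with two linear maps that differ by at most $2\theta$ in norm, while $\nabla^jf$ is Lipschitz and, for $j\ge1$, bounded. Hence the derivatives of $\Delta/N$ are $O(\theta)$ and those of $e/N$ are $O(1)$. The linear map $H\mapsto(z,z')$ has norm at most $\|P\|$. The product and chain rules now give

$$\|\nabla_H^j(b-a^0)\|\le\frac{C\theta}{\tau h^{j+1}}\le\frac C{C_1},\qquad0\le j\le\beta.$$

For large $C_1$ this is at most $\alpha\wedge L$. So $b$ is non-negative and belongs to $\mathcal B_\beta$.

By (2), $g=f(z)+\Delta\,\chi\big(V(e(z))/(hN)^2\big)$. On shell $l$, therefore, $|g-g_0|\le\delta_l$, and $g=g_0$ unless $\operatorname{spr}\sigma(z)\le Chl$. By Assumption 2, the latter inequality forces $\operatorname{spr}z\le Chl\,e^{Cl}$. Now (5) and (6) give $C\theta^2h^{r-1}$, as required.

*Arbitrary $\sigma$, with $\beta=0$ and $r\ge2$.* This includes Setting III. Let $g$ be the point of $I(z)$ nearest to $g_0$. On shell $l$, write

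$$\delta=\delta_l,\qquad R=\delta/(\tau\alpha),\qquad \phi(x)=\sigma(x+\delta)-\sigma(x-\delta).$$

Then $|g-g_0|\le\delta\wedge\sum_i\phi(z_i)$, and $g=g_0$ unless $\operatorname{spr}\sigma(z)\le R$. For each $i$, choose a node $j(i)$ whose row of $P$ is linearly independent of row $i$. We obtain

$$(g-g_0)^2\le\delta\sum_i\phi(z_i)\,\mathbb 1\{|\sigma(z_i)-\sigma(z_{j(i)})|\le R\}.$$

For any real $p$, Fubini's theorem and Assumption 1 give

$$\int\phi(x)\,\mathbb 1\{|\sigma(x)-p|\le R\}\,dx\le2\delta\int\sigma'(s)\,\mathbb 1\{|\sigma(s)-p|\le R+\delta\}\,ds\le4\delta(R+\delta).$$

Extend $(z_i,z_{j(i)})$ to linear coordinates on $U$ and integrate over $z_i$ first. The integral in (5) is then at most $Cl^{r-1}\delta_l^3/\tau$, and the sum is at most $C\theta^3/\tau$. ∎

#### Proof of Lemma 2

Put $\gamma=\eta^2/8$ and $B=K/\gamma$.

*Searching a subspace $W$.* Take a $\gamma$-net of the unit sphere of $W$, of size at most $(3/\gamma)^{\dim W}$. For each pair $p,p'$ in the net, in a fixed order, estimate $\Gamma(B(p-p'))$. By Cauchy–Schwarz, the variable being averaged has bounded variance.

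Use the median of $C(\dim W+\log(2/\delta))$ block means, each over $C/\theta^2$ samples. Chebyshev's inequality, Hoeffding's inequality and a union bound show that all errors are below $\theta/K$ with probability at least $1-\delta/2$.

Declare $p$ the winner if the estimate is positive, and $p'$ otherwise. Since $\Gamma$ is odd, alignment implies that a winner's inner product with $u$ is at least the loser's minus $\gamma$.

Let $\hat u$ have the most wins. For any other $p$, the point $\hat u$ either beats $p$ or beats a point that beats $p$, since otherwise $p$ would have more wins. Writing $\Pi_W$ for the projection onto $W$, we get

$$\langle\hat u,u\rangle\ge\|\Pi_Wu\|-3\gamma.$$

If $\|\Pi_{W^\perp}u\|\le\gamma$, this is at least $1-4\gamma$, so $\|\hat u-u\|\le\eta$. Taking $W$ to be the whole space proves the first claim.

*Finding $W$ of bounded dimension.* Let $M_l=\mathbb E[Y\,\mathrm{He}_l(S)]/\sqrt{l!}$, where $\mathrm{He}_l$ is the $l$-th Hermite tensor. The Hermite generating function and Parseval's identity give

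$$\Gamma(\mu)=2\sum_{l\text{ odd}}\frac{\langle M_l,\mu^{\otimes l}\rangle}{\sqrt{l!}},\qquad\sum_{l\ge1}\|M_l\|_F^2\le K^2\theta^2.$$

Choose $\zeta\le1$ small and $k$ large so that

$$4\zeta e^{B^2/2}+2K\Big(\sum_{l>k}B^{2l}/l!\Big)^{1/2}<1/K.\tag{7}$$

Empirical means $\hat M_1,\dots,\hat M_k$ from $N$ samples have total expected squared error at most $Cd^k/N$. With $N=Cd^k/(\theta^2\delta)$, this error is at most $\zeta^2\theta^2$ with probability at least $1-\delta/2$.

On this event, flatten each $\hat M_l$ into a matrix along its first index. The matrix $\sum_{l\le k}\hat M_l\hat M_l^\top$ has trace at most $(K+1)^2\theta^2$. Let $W$ be spanned by its top $\lceil(K+1)^2/\zeta^2\rceil$ eigenvectors, or by all of them if there are fewer. Every unit $p\perp W$ satisfies $\sum_{l\le k}\|\hat M_l^\top p\|^2\le\zeta^2\theta^2$, and hence

$$\sum_{1\le l\le k}\langle M_l,p^{\otimes l}\rangle^2\le4\zeta^2\theta^2.$$

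Cauchy–Schwarz and (7) give $|\Gamma(Bp)|<\theta/K$. Alignment then forces $\langle p,u\rangle<\gamma$, so $\|\Pi_{W^\perp}u\|\le\gamma$. Searching $W$ with fresh samples takes polynomial time. ∎

#### Proof of Lemma 3

The moment conditions follow from the linear growth of $\sigma$. Let $Z=\|PH_cw_*\|_\infty$ and $\psi(x)=\bar\sigma(x)-\bar\sigma(-x)$. The function $\psi$ is odd, strictly increasing and 2-Lipschitz.

Every attention gives an output between $\sigma(\min z)$ and $\sigma(\max z)$. By (3) and (4),

$$\Gamma(\mu)/v_*=\mathbb E[g(H+M)-g(H-M)]\ge\mathbb E\psi(x-Z)\ge\psi(1)\Pr(Z\le x-1)-2\mathbb E(Z-x)_+.$$

The law of $Z$ depends only on $G$. So the right side exceeds $\psi(1)/2$ for all $x\ge C$, which proves alignment.

Gaussian integration by parts gives

$$\mathbb E[f(z)S]=\frac{w_*}{\sqrt m}\sum_i a_i^0\,\mathbb E\sigma'(z_i),$$

where the sum is a positive constant. Also $\|\mathbb E[\pi S]\|\le\|\pi\|_{L^2}\le C$. The second claim follows from (2). ∎

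#### Proof of Lemma 4

Write $w_*=\rho\hat w+su$ and $\hat z=PH\hat w$. For $\ell=\|w_*-\hat w\|\le\theta\le1/2$,

$$\rho=1-\ell^2/2,\qquad0.96\,\ell\le s\le\ell.\tag{8}$$

Let $\mathbb E'$ denote expectation given that the sample is kept. All $L^2$ norms in this proof refer to that law. Both rules depend only on $H\hat w$, so $H(I-\hat w\hat w^\top)$ retains its Gaussian law and its independence from $H\hat w$. In particular, $S$ is standard Gaussian on $\hat w^\perp$. For $\mu\perp\hat w$, (4) gives

$$\Gamma(\mu)=v_*\,\mathbb E'\big[\omega\,(g(H+M)-g(H-M))\big],\qquad x=s\langle\mu,u\rangle/\sqrt m.\tag{9}$$

Define $\Psi(x)=\mathbb E'[\omega\,(f(z+x\mathbf 1)-f(z-x\mathbf 1))]$. We first prove part 1 and the following bounds, whose constants do not depend on $h_0$ once it is small:

- (a) $\mathbb E'\|\hat z\|^4\le C$. Since $z-\hat z=(\rho-1)\hat z+sPHu$, this implies $\|z-\hat z\|_{L^2}\le C\theta$.
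- (b) $\Psi(x)\ge c(x\wedge1)$ for $x\ge0$.
- (c) $\Gamma(\mu)\ge c\Psi(x)-C\theta$ for $x\ge0$.
- (d) $\tau\,\|\mathbb E'[\omega\pi\mid S]\|_{L^2}\le C(h_0+\tau)\theta$.

*Agreement rule.* The vector $\xi$ is standard Gaussian in $\mathbb R^{r-1}$, which gives part 1. It is independent of $H^\circ=H-Q\xi\hat w^\top$, and selection only restricts $\xi$ to a bounded set. This gives (a).

Put $z^\circ=PH^\circ w_*$, so that $z=z^\circ+\rho PQ\xi$. The variables $X$, $z^\circ-X\mathbf 1$ and $\xi$ are independent. For $x\ge0$, let $F_x(p)=\bar\sigma(p+x)-\bar\sigma(p-x)$. This function is non-negative, is at least $c(x\wedge1)$ on any fixed bounded interval, and is $C(x\wedge1)$-Lipschitz. Averaging over $X$, and using (1) and $\mathbb E\|z^\circ-X\mathbf 1\|^2\le C$, we find

$$\Psi(x)=\sum_i a_i^0\,\mathbb E'\big[\omega F_x\big(z_i^\circ-X+\rho(PQ\xi)_i\big)\big]\ge(c-Ch)(x\wedge1).$$

This proves (b).

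Next let $J=\|Q^\top H^\circ u\|$, which has bounded moments. Since $Q^\top H^\circ\hat w=0$, we have $\|e(z^\circ)\|\le C\operatorname{spr}z^\circ\le C\theta J$. For fixed $H^\circ$, Taylor expansion in $\xi$ gives

$$b(H)-a^0=p_1(\xi)+O(h^\beta),\qquad e(z)=e(z^\circ)+p_2(\xi)+O(h^{\beta+1}).$$

Here $p_1,p_2$ are vector polynomials of degree at most $\beta$ with bounded coefficients, and $p_2(0)=0$. When $\beta=0$, take $p_1=p_2=0$, which needs only Assumption 1. It follows that

$$\pi=p_1(\xi)^\top p_2(\xi)+O(\theta J+h^{\beta+1}).$$

The polynomial has no constant term. Its terms of degrees $1,\dots,\beta$ have weighted mean zero by (1), and the rest are $O(h^{\beta+1})$. Because $\tau h^{\beta+1}\le h_0\theta$,

$$\tau\,\big|\mathbb E'[\omega\pi\mid H^\circ]\big|\le C\theta(h_0+\tau J).\tag{10}$$

As $S$ is a function of $H^\circ$, this gives (d). The same bound holds with $\pi$ evaluated at $H\pm M$, because $Q^\top M=0$ leaves $J$ unchanged. Then (2) and (9) give (c).

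*Kink rule.* Apply (3) with $\hat w$, so that $\hat z=\hat X\mathbf 1+PH_c\hat w$. Given $H_c$, selection confines $\hat X$ to an interval of length $h$, on which $|\hat X|\le1+\|PH_c\hat w\|_\infty$. Its conditional probability is always at most $Ch$, and is at least $ch$ when $\|PH_c\hat w\|_\infty\le1$. This proves part 1. It also shows that selection multiplies the density of $H_c$ by at most $C$, which proves (a).

Let $i$ maximize $\hat z_i$. On a kept sample, $z_i\ge s(PHu)_i$, so $z_i\ge0$ with probability at least $1/2$. In that case node $i$ contributes at least $\alpha x$ to the difference defining $\Psi(x)$. All other contributions are non-negative, so (b) holds.

By (a), $\|(\max z)_+\|_{L^2}\le h+C\theta$. Together with $|\pi|\le(\max z)_+$ and $\tau h\le h_0\theta$, this proves (d). Finally, for $x\ge0$,

$$g(H+M)-g(H-M)\ge(1-\tau)\big(f(z+x\mathbf 1)-f(z-x\mathbf 1)\big)-\tau(\max z)_+.$$

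Since $\tau\le\tau_0<1$, this proves (c).

*Parts 2 and 3.* By (a), $\mathbb E'Y^4\le C$. In the decomposition

$$\omega g=\omega f(\hat z)+\omega\big(f(z)-f(\hat z)\big)+\tau\omega\pi,$$

the first term is independent of $S$. Thus (a) and (d) give $\operatorname{Var}\mathbb E'[Y\mid S]\le C\theta^2$.

If $\ell\ge\theta/2$ and $\langle\mu,u\rangle\ge K$, then $x\ge0.48K\theta/\sqrt m$. By (b) and (c), $\Gamma(\mu)\ge c(x\wedge1)-C\theta$. This is at least $\theta$ for large $K$ and small $\theta_0$, which proves part 2.

Apply the identity (9) with $f(z)$ in place of $g$, and differentiate at $\mu=0$. This gives

$$\mathbb E'[\omega f(z)S]=\frac{\Psi'(0)\,s}{2\sqrt m}\,u,$$

and $\Psi'(0)\ge c$ by (b). By (d), the remaining contribution to $\mathbb E'[YS]$ has norm at most $C(h_0+\tau)\theta$. Small choices of $h_0$ and $\tau_1$ prove part 3. ∎

#### Proof of Theorem 3

By Lemmas 2 and 3, $\|w_0-w_*\|\le\theta_0$ except with probability $1/40$. By Lemmas 2 and 4, whenever $\theta_t/2\le\|w_t-w_*\|\le\theta_t$, we have $\|u_t-u\|\le0.4$ except with probability $\varepsilon/(200\theta_t)$. These last probabilities sum to at most $1/40$ over $t<T$.

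The same two statements hold for the normalized empirical mean when $\tau\le\tau_1$, after decreasing $\tau_1$ if needed. Indeed, the mean of $N$ copies of $YS$ has expected squared error at most $Cd/N$, and every non-zero $p$ satisfies $\|p/\|p\|-u\|\le2\|p-\lambda u\|/\lambda$. Now apply Markov's inequality with Lemma 3 and with part 3 of Lemma 4.

Assume that none of these failures occurs, and that $\ell=\|w_t-w_*\|\le\theta=\theta_t$. Let $\tilde w=w_t+\theta u_t/4$. Since $u_t\perp w_t$, normalizing $\tilde w$ projects it onto the unit ball, and so cannot increase its distance from $w_*$.

If $\ell<\theta/2$, that distance is at most $3\theta/4$. Otherwise $\langle u_t,u\rangle\ge0.92$, and (8) gives

$$\|\tilde w-w_*\|^2=\ell^2-\tfrac12\theta s\langle u_t,u\rangle+\tfrac1{16}\theta^2\le\ell^2-0.44\,\theta\ell+\tfrac1{16}\theta^2\le0.64\,\theta^2.$$

Induction completes the proof. ∎

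#### Proof of Theorem 2

*Lower bound.* Fix $w^0$ and let $\theta=5\varepsilon$. By the standard packing bound, there is a $1/2$-separated set $\mathcal U$ of unit vectors orthogonal to $w^0$, with $|\mathcal U|\ge2$ and $\log|\mathcal U|\ge cd$.

For $u\in\mathcal U$, let $\mathbb P_u$ be the law of one sample from the teacher in Lemma 1. Let $\mathbb P_0$ be the law with regression function $g_0$. The filters are more than $2\varepsilon$ apart, so a successful estimator identifies a uniformly random $u$ with probability at least $0.9$. With data from $\mathbb P_0$, it does so with probability $1/|\mathcal U|$. The data processing inequality gives

$$\frac n{|\mathcal U|}\sum_u\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_0)\ge0.9\log|\mathcal U|-0.33\ge0.4\log|\mathcal U|\ge cd.$$

Each divergence equals $\mathbb E(g-g_0)^2/(2\nu^2)$. By Lemma 1, this is at most $C\varepsilon^2(1\wedge\varepsilon/\tau)^q$. All the stated lower bounds follow.

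*Upper bound.* Theorem 3 gives the required accuracy. By Lemma 4, every iteration keeps each sample with probability at least $c(1\wedge\varepsilon/\tau)^q$. Also $\sum_{t<T}N_t\le Cd/\varepsilon^2$. The expected number of samples drawn is therefore at most $Cd\varepsilon^{-2}(1\vee\tau/\varepsilon)^q$.

Stopping at forty times the expected number adds failure probability at most $1/40$. When DIR is the empirical mean, each sample costs $O(d)$ operations. The polynomial-time version follows in the same way from the second claim of Lemma 2. For $\beta=0$ and arbitrary $\sigma,\tau$, the agreement rule gives $q=r-1$.

*The output weight.* Run the algorithm until $\|\hat w-w_*\|\le\theta=c\varepsilon$, and apply the agreement rule once more. The variable $\hat X=\mathbf 1^\top H\hat w/m$ is a function of $H^\circ$. Let $\kappa=\mathbb E'[\omega f(\hat z)\hat X]$. Bounds (a) and (10) did not use $\ell\ge\theta/2$, and they give

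$$|\mathbb E'[Y\hat X]-v_*\kappa|\le C\theta.$$

By Gaussian integration by parts, $\kappa=\Psi'(0)/(2m)$, with $\Psi$ computed for $w_*=\hat w$. So $\kappa\ge c$ by (b).

Let $\hat v$ be the ratio of the empirical means of $Y\hat X$ and $\omega f(\hat z)\hat X$ over $C/\theta^2$ kept samples. By Chebyshev's inequality, $|\hat v-v_*|\le C\theta\le\varepsilon$ except with probability $1/40$. These samples fit within the same budget, and the total failure probability is at most $0.1$. ∎
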